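# Convex Federated Learning with Bounded QP Drift: How Many Rounds Can Consensus Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCOME projects each client's gradient onto the cone of directions that conflict with no client. Its convergence theorem assumes that this correction, the *QP drift*, is at most $\sigma$. In this paper, we study how much any algorithm can gain from that assumption. We consider $N$ clients with convex $L$-smooth risks in arbitrarily high dimension, exact gradients, a global minimizer within distance $B$, and drift at most $\sigma$ at every point. We prove that every randomized algorithm with $T$ rounds and any dimension-independent number of local steps has worst-case excess risk
$$\Omega\Big(\min\Big\{\frac{LB^2}{T^2},\ \frac{N\sigma B}{T^2}+\frac{\sigma B}{T}\Big\}\Big).$$
Even if $\sigma=0$, so that no two gradients ever conflict, the excess risk is at least of order $(LB^2/T^2)e^{-O(T^2/N)}$ for $T<N$, whereas $N$ rounds allow any accuracy. The hard instances are built from dual polynomials for the AND function. An accelerated proximal method matches the resulting round complexity, up to constants and the square root of a logarithm in one term.

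## 1 Introduction

Federated learning (FL) trains one model on data held by many clients, and its main cost is the number of communication rounds. A common explanation for slow training on heterogeneous data is that the clients' gradients conflict, so that a step which helps one client harms another.

Zheng, Ye, Li and Gao [25] turn this explanation into an algorithm, FedCOME. Its server solves a quadratic program (QP) that moves each gradient to the nearest vector having a nonnegative inner product with all the gradients. Their analysis also introduces a measure of heterogeneity: the QP is assumed to move each gradient by at most $\sigma_{QP}$. Their bound on the squared gradient norm has a floor of order $\sigma_{QP}^2$, and their rate follows by taking $\sigma_{QP}=O(1/\sqrt T)$.

Unlike the usual measures, the QP drift is sensitive only to conflict. It can vanish for clients whose gradients and Hessians are far apart, and when it vanishes, the gradient flow of one client never harms another. One might therefore expect a small drift and enough local training to make communication almost unnecessary.

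We show that this expectation is wrong, and we quantify what is true for smooth convex risks whose drift is bounded everywhere. The obstacle is overlap. If several clients repair the same error in parallel, the sum of their updates overshoots. If only one repairs it, the average undershoots. In high dimension the server cannot tell which parts of the error are shared, and it must approximate the AND of $N$ projections by a polynomial of degree $T$. A small positive drift lets us link many such problems into a chain.

Our contributions, all for this convex, high-dimensional setting with exact gradients and full participation, are the following.

- **Zero drift.** For $T\le\sqrt N$, no algorithm beats the rate $LB^2/T^2$ of accelerated gradient descent. Arbitrary accuracy takes exactly $N$ rounds.
- **Positive drift.** We prove a lower bound containing the term $N\sigma B/T^2$. A drift as small as $LB/N$ is therefore as hard as having no drift assumption.
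- **Arbitrary algorithms.** Both bounds allow randomization, unlimited messages and unbounded queries. They use no span assumption.
- **Near-tightness.** We give an algorithm whose round complexity matches up to the square root of a logarithm. As $N\to\infty$, the assumption improves on $LB^2/T^2$ exactly when $T\gg\sqrt N$ and $\sigma\ll LB/(N+T)$.

## 2 Related Work

### 2.1 Data Heterogeneity

Arjevani and Shamir [3] prove round lower bounds for a structured class of algorithms by splitting a chain between machines. Our term $\sigma B/T$ has the form of their bound for Lipschitz risks. Woodworth et al. [23] study heterogeneity bounded at the optimum.

The closest lower bound is that of Patel et al. [17]: zero-respecting algorithms have error $\Omega(LB^2/T^2)$ even when the clients share a minimizer. Novoselov et al. [16] study minimax rates under interpolation and relative noise. These results do not restrict conflict, and Theorem 2 shows that the bound of [17] fails when the drift is small enough and $T$ is large. Our instances share a minimizer and also have small drift everywhere.

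### 2.2 Conflicting Gradients

Projection onto the consensus cone goes back to GEM [13]. The aggregation rule of FedCOME also appears as UPGrad [19], and Hu et al. [9] analyze non-conflicting rules in general. Sankararaman et al. [20] bound pairwise inner products from below and prove upper bounds for SGD. Their condition of zero *gradient confusion* coincides with zero drift. We know of no earlier round lower bound for convex risks satisfying it.

### 2.3 Polynomial Approximation and Query Bounds

Approximating the AND of $N$ bits takes degree $\Theta(\sqrt N)$ for constant error [15], and $\Theta(\sqrt{N\log(1/\epsilon)})$ for error $2^{-N}\le\epsilon\le1/3$ [5]. Such polynomials have been applied to projections in quantum many-body theory [2]. Our Lemma 3 is a variant of Špalek's dual polynomial [22] with one more node.

Random rotations are a standard way to handle arbitrary algorithms [24]. They are usually combined with a flattening of the hard function, which need not preserve zero drift. We instead give each client its own random matrix, and use conditioning arguments developed for a single matrix [7, 21].

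## 3 Preliminaries

There are $N\ge2$ clients with risks $F_i:\mathbb R^d\to\mathbb R$. The global objective is $F=\frac1N\sum_iF_i$, with minimum $F^\star$. The letters $c,C,C_0$ denote positive absolute constants.

**QP drift.** At a point $\theta$, write $g_i=\nabla F_i(\theta)$. Let $\tilde g_i$ be the projection of $g_i$ onto $\{v:v\cdot g_j\ge0\text{ for all }j\}$. The drift at $\theta$ is $\max_i\|\tilde g_i-g_i\|$. By Moreau's decomposition, $\tilde g_i-g_i$ is a nonnegative combination of the $g_j$ and is orthogonal to $\tilde g_i$. Hence the drift is at most $\sigma$ if and only if
$$g_i\cdot v\ge-\sigma\|v\|\quad\text{for all }i\text{ and all }v=\textstyle\sum_jw_jg_j\text{ with }w_j\ge0.\tag{1}$$

**Algorithms.** We use the intermittent communication model [24]. In each of $T$ rounds, client $i$ makes $K$ calls to the oracle $\theta\mapsto(F_i(\theta),\nabla F_i(\theta))$. A query may be any measurable function of a shared random seed, all calls of earlier rounds, and the client's own earlier calls. The output $\hat\theta$ is any measurable function of the seed and all calls. The algorithm knows the parameters of the problem class, and $K$ may be any finite number that does not depend on $d$.

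## 4 Methodology

In this section, we construct the hard instance, derive the lower bound, and describe the algorithm that nearly attains it.

### 4.1 Hard Instance

**One block.** Fix an integer $J\ge1$ and a real polynomial $h(\xi)=\sum_{s=0}^Nh_s\xi^s$ that has $h_0=1$ and is divisible by $(1-\xi)^{J+1}$. Put $\mu_e=\sum_{s\ge1}s^e|h_s|$. Since $h(1)=0$, we have $1\le\mu_0\le\mu_1$. Also $\mu_0/N\le\mu_{-1}\le\mu_0$.

Let $\mathcal H$ have one coordinate for each nonempty $S\subseteq[N]$, representing a feature seen by exactly the clients in $S$. Let $E_i$ project onto the coordinates with $i\in S$, and let $E_Q=\prod_{i\in Q}E_i$. Define $b,\bar b\in\mathcal H$ by
$$b_S=\Big(|h_{|S|}|\Big/\tbinom N{|S|}\Big)^{1/2},\qquad \bar b_S=-\operatorname{sgn}(h_{|S|})\,b_S.$$
Summing over the sets of each size gives
$$\bar b\cdot b=1,\qquad\|b\|^2=\|\bar b\|^2=\mu_0,\qquad\|E_ib\|^2=\|E_i\bar b\|^2=\mu_1/N,\tag{2}$$
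$$\bar b\cdot E_Qb=-\frac{(N-|Q|)!}{N!}\,h^{(|Q|)}(1)=0\qquad\text{for }1\le|Q|\le J.\tag{3}$$
Thus $\bar b$ detects the target $b$, but is orthogonal to the result of applying between $1$ and $J$ client projections to it.

**A chain of blocks.** Fix $k\ge1$, let $V=\mathcal H^k$, and let $E_i$ act on every block. Define
$$(Zx)_1=0,\qquad(Zx)_m=(\bar b\cdot x_{m-1})\,b\quad(m\ge2),\qquad A=I-Z.$$
With $\alpha=B/\sqrt{k\mu_0}$, put
$$x^\star=\alpha(b,\dots,b),\qquad r(x)=A(x-x^\star),\qquad H_i=A^\top E_iA,\qquad\rho=\frac{B}{k\sqrt{N\mu_0\mu_{-1}}}.$$
Then $\|x^\star\|=B$, $Ax^\star=\alpha(b,0,\dots,0)$ and $\rho\le B$.

**The risks.** Let $L_0=L/(2\|A\|^2)$ and $0<R\le L_0\rho$. Let $\phi$ be the Huber function with $\phi(0)=0$ and $\phi'(s)=\min\{L_0s,R\}$ for $s\ge0$.

Take $\mathbb R^d=V\oplus\mathbb R^n$. Draw independently a uniform orthogonal $d\times d$ matrix $O$ and $n\times n$ GOE matrices $W_1,\dots,W_N$. Here GOE means symmetric with independent centered Gaussian entries, of variance $1/n$ off the diagonal and $2/n$ on it. Put $M_i=I+W_i/8$. Writing $O\theta=(x,z)$, define
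$$q_i(\theta)=\|E_ir(x)\|^2+z^\top M_iz,\qquad F_i(\theta)=\phi\big(\sqrt{|q_i(\theta)|}\big).\tag{4}$$
Call the draw *good* if $\|M_i-I\|\le1/3$ for all $i$. Since $\|W_i\|\to2$ in probability [8], the draw is good with probability tending to one as $n\to\infty$.

**Lemma 1 (Small drift).** *For a good draw, each $F_i$ is convex and $L$-smooth, with $\|\nabla F_i\|\le LB$. All $F_i$ attain their minimum $0$ at a common point of norm $B$. At every point, the drift is $0$ if $k=1$, and it is at most $3\mu_1^3R\min\{1,k/\sqrt N\}$ for every $k$.*

*Proof.* The function $F_i$ is the convex, $L_0$-smooth, $R$-Lipschitz function $\phi(\|\cdot\|)$ composed with an affine map. In the coordinates $(x,z)$, the linear part of this map is $E_iA\oplus M_i^{1/2}$. Its squared norm is at most $2\|A\|^2$, because $\|A\|\ge1$. This gives the first claims, with common minimizer $O^\top(x^\star,0)$.

In these coordinates,
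$$g_i=(A^\top y_i,\ t_iM_iz),\qquad y_i=t_iE_ir(x),\qquad t_i=\min\{L_0,R/\sqrt{q_i}\},$$
so $\|y_i\|\le R$. Let $v=\sum_jw_jg_j$ and $y=\sum_jw_jy_j$ with $w_j\ge0$. We have
$$M_iz\cdot M_jz\ge\big(1-\tfrac23-\tfrac19\big)\|z\|^2\ge0,\qquad E_ir\cdot E_jr=\|E_iE_jr\|^2\ge0.$$
It follows that $y_i\cdot y\ge0$ and
$$g_i\cdot v\ \ge\ A^\top y_i\cdot A^\top y\ \ge\ y_i\cdot E_i(AA^\top-I)y.$$
If $k=1$, then $A=I$, and the drift is zero by (1).

In general, $(Z^px)_m=(\bar b\cdot x_{m-p})b$ for $m>p\ge1$, and the other blocks vanish. So $\|Z^p\|\le\mu_0$ and $Z^k=0$, which gives $\|A\|\le2\mu_1$ and $\|A^{-1}\|\le k\mu_1$. Since $\|A^\top y\|\le\|v\|$, the middle expression above is at least $-2\mu_1R\|v\|$.

By (2), both $\|E_iZ\|$ and $\|E_iZ^\top\|$ are at most $\mu_1/\sqrt N$. As $AA^\top-I=ZZ^\top-Z-Z^\top$, we get $\|E_i(AA^\top-I)\|\le3\mu_1^2/\sqrt N$. Since $\|y\|\le k\mu_1\|v\|$, the last expression is at least $-3\mu_1^3Rk\|v\|/\sqrt N$. Now apply (1). ∎

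The factor $k/\sqrt N$ is the source of the term $N\sigma B/T^2$. Each client sees only a small part of the vectors that link the blocks, so its gradient can be much larger than its drift.

**Lemma 2 (Slow progress).** *Let $T\le kJ$. There are subspaces $V_0=\{0\}$, $V_t$ and $V_{t,i}$ of $V$, for $1\le t\le T$ and $i\in[N]$, such that*
$$V_{t-1}\subseteq V_{t,i}\subseteq V_t,\qquad H_iV_{t,i}\subseteq V_{t,i},\qquad H_ix^\star\in V_{t,i}.\tag{5}$$
*Moreover, every $x\in V_T$ satisfies $\frac1N\sum_i\|E_ir(x)\|\ge\rho$.*

*Proof.* Let $\mathcal B_u=\operatorname{span}\{E_Qb:1\le|Q|\le u\}$, with $\mathcal B_0=\{0\}$. For $t=(m-1)J+u$ with $1\le u\le J$, set
$$V_t=\mathcal H^{m-1}\times\mathcal B_u\times\{0\},\qquad V_{t,i}=\mathcal H^{m-1}\times\big(\mathcal B_{u-1}+E_i(\mathcal B_{u-1}+\mathbb Rb)\big)\times\{0\}.$$
The nesting is immediate, and $H_ix^\star=\alpha(E_ib,0,\dots,0)\in V_{1,i}\subseteq V_{t,i}$.

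Let $x\in V_{t,i}$. By (3), $\bar b\cdot x_m=0$, so $Ax$ vanishes after block $m$. Block $m$ of $E_iAx$ lies in $E_i(\mathcal B_{u-1}+\mathbb Rb)$. Applying $A^\top$ to a vector that vanishes after block $m$ changes only the blocks before $m$. This proves (5).

Now let $x\in V_T$ and $r=r(x)$. Then $\bar b\cdot x_k=0$, and telescoping gives
$$\sum_m\bar b\cdot r_m=\bar b\cdot(x_k-\alpha b)=-\alpha.$$
Put $a_S=\bar b_S/|S|$. Then $\bar b=\sum_iE_ia$ and $\|E_ia\|^2=\mu_{-1}/N$. By Cauchy–Schwarz,
$$\alpha\le\sum_{i,m}\|E_ia\|\,\|E_ir_m\|\le\sqrt{k\mu_{-1}/N}\,\sum_i\|E_ir\|.$$
Rearranging gives the claim. ∎

### 4.2 Theoretical Analysis

We work under three assumptions.

**Assumption 1 (Smooth convex risks).** Each $F_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded minimizer).** $F$ has a minimizer $\theta^\star$ with $\|\theta^\star\|\le B$.

**Assumption 3 (Bounded QP drift).** The drift is at most $\sigma$ at every $\theta$.

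The last is the drift assumption of [25] for one full-batch step, imposed at every point so that it does not depend on the algorithm. Let $\mathcal E(T)$ be the infimum, over all $T$-round algorithms, of the supremum of $\mathbb EF(\hat\theta)-F^\star$ over all dimensions and all risks satisfying Assumptions 1–3.

**Theorem 1.** *For all $N\ge2$, $T\ge1$, $L,B>0$ and $\sigma\ge0$:*

*(a) If $T<N$, then* $\displaystyle\mathcal E(T)\ge c\,\frac{LB^2}{T^2}\,e^{-CT^2/N}$.

*(b) For every $T$,* $\displaystyle\mathcal E(T)\ge c\min\Big\{\frac{LB^2}{T^2},\ \frac{N\sigma B}{T^2}+\frac{\sigma B}{T}\Big\}$.

*Proof.* We use two lemmas from Appendix B.

- Lemma 3 gives, for each $J\ge1$, a polynomial $h^{[J]}$ with constant term $1$, degree at most $\max\{J^2,2\}$, a factor $(1-\xi)^{J+1}$, and $\mu_1\le C_0$.
- Lemma 4 shows that, for $T\le kJ$, the output $O\hat\theta=(\hat x,\hat z)$ of any algorithm satisfies $\operatorname{dist}(\hat x,V_T)\le\delta\|\hat z\|$, where $\delta\to0$ in probability as $n\to\infty$.

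Let $x$ be the point of $V_T$ nearest to $\hat x$. For a good draw, $\|\hat z\|^2\le\frac32q_i(\hat\theta)$, so
$$\|E_ir(x)\|\le(1+2\|A\|\delta)\sqrt{q_i(\hat\theta)}.$$
Take $n$ large. By Lemma 2, with probability at least $1/2$ the draw is good and $\frac1N\sum_i\sqrt{q_i(\hat\theta)}\ge\rho/2$. On this event, Jensen's inequality gives $F(\hat\theta)\ge\phi(\rho/2)\ge R\rho/8$. Some fixed good draw therefore has expected error at least $R\rho/16$. Hence
$$\mathcal E(T)\ge R\rho/16\tag{6}$$
whenever $T\le kJ$ and the drift bound of Lemma 1 is at most $\sigma$.

*(a)* Take $k=1$, $J=T$ and $R=L_0\rho$. The drift is zero, and (6) reads $\mathcal E(T)\ge L\rho^2/32$. We choose $h$ in three ranges.

1. If $T\le\sqrt N$, take $h(\xi)=h^{[T]}(\xi^a)$ with $a=\lfloor N/\max\{T^2,2\}\rfloor\ge N/(4T^2)$. Then $\mu_0\le C_0$ and $\mu_{-1}\le C_0/a$, so $\rho\ge B/(2C_0T)$.
2. If $\sqrt N<T\le N/4$, let $j=\lfloor N/(2T)\rfloor\in[2,T]$ and $p=\lceil T/j\rceil\le2T/j\le8T^2/N$. Take $h=(h^{[j]})^p$. Its degree is at most $pj^2\le N$, it vanishes at $1$ to order at least $p(j+1)>T$, and $\mu_0\le(1+C_0)^p$.
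3. Otherwise $N/4<T<N$. Take $h=(1-\xi)^N$, for which $\mu_0\le2^N\le2^{16T^2/N}$.

In the last two cases $T>\sqrt N$, so $\rho\ge B/(\sqrt N\mu_0)\ge(B/T)e^{-CT^2/N}$.

*(b)* By (a), we may assume $T>\sqrt N$. We may also assume $\sigma>0$. Take $J=\lfloor\sqrt N\rfloor$, $h=h^{[J]}$ and $k=\lceil T/J\rceil\le4T/\sqrt N$. Then
$$\rho\ge\frac B{4C_0T},\qquad L_0\ge\frac L{8C_0^2},\qquad\frac{\sqrt N}k\ge\frac N{4T}.$$
Choose
$$R=\min\Big\{L_0\rho,\ \frac{\sigma}{3C_0^3}\max\Big\{1,\frac{\sqrt N}k\Big\}\Big\}.$$
By Lemma 1 the drift is at most $\sigma$, and (6) gives the claim. ∎

For $0<\epsilon\le LB^2$, let $T^\star(\epsilon)$ be the least $T\ge1$ with $\mathcal E(T)\le\epsilon$. Write
$$\kappa=LB^2/\epsilon,\qquad\nu=\sigma B/\epsilon,\qquad\ell=\log(2+\kappa/N).$$

**Theorem 2.** *Under Assumptions 1–3,*
$$T^\star(\epsilon)\le C\min\Big\{\sqrt\kappa,\ \min\{N,\ell\sqrt N\}+\sqrt{N\nu}+\nu\Big\}.$$
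*If $\sigma=0$, then $\mathcal E(N)=0$.*

The proof is in Appendix C.

**Corollary 1.** *Under Assumptions 1–3,*
$$T^\star(\epsilon)\ge c\min\Big\{\sqrt\kappa,\ \min\{N,\sqrt{N\ell}\}+\sqrt{N\nu}+\nu\Big\}.$$
*This matches Theorem 2 within a factor $O(\min\{\sqrt\ell,N^{1/4}\})$. It matches within a constant factor if $\kappa\le N$, or $\nu\ge\ell^2$, or $\ell\ge N$.*

*Proof.* Let $T=T^\star(\epsilon)$, and take $c,C$ from Theorem 1. We may assume $c\kappa/T^2>e$, since otherwise $T=\Omega(\sqrt\kappa)$. Part (b) then forces $T=\Omega(\sqrt{N\nu}+\nu)$.

If $T<N$, put $u=T^2/N$. Part (a) gives $e^{Cu}\ge c\kappa/T^2>e$, and hence also $e^{(C+1)u}\ge ue^{Cu}\ge c\kappa/N$. So $u=\Omega(\ell)$. The remaining claims follow by comparing the two formulas. ∎

**Corollary 2.** *Let $N\to\infty$, with $T,L,B,\sigma$ depending arbitrarily on $N$. Then $\mathcal E(T)=o(LB^2/T^2)$ if and only if $T/\sqrt N\to\infty$ and $\sigma(N+T)/(LB)\to0$.*

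*Proof.* The two conditions are necessary by the two parts of Theorem 1. If they hold, fix $\eta\in(0,1)$ and take $\epsilon=\eta LB^2/T^2$. Then $\ell\sqrt N$, $\sqrt{N\nu}$ and $\nu$ are all $o(T)$. By Theorem 2, eventually $\mathcal E(T)\le\epsilon$. ∎

### 4.3 Matching Algorithm

For $\lambda>0$, define the Moreau envelope
$$f^\lambda(x)=\min_u\Big\{f(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},$$
with minimizer $\operatorname{prox}_{\lambda f}(x)$. The average $\Phi_\lambda=\frac1N\sum_iF_i^\lambda$ is convex, $1/\lambda$-smooth and at most $F$. One round of FedProx [12] computes its gradient, as observed for example in [11].

Our algorithm runs accelerated gradient descent on $\Phi_\lambda$ while decreasing $\lambda$ geometrically, following the smoothing methods of [14, 1]. The drift bound implies a gradient dissimilarity inequality of the kind used in [10], and this keeps each stage short.

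The algorithm can end with a sweep in which the clients train one after another. By (1), each step of the sweep harms the other clients by at most $\sigma$ times its length. For $\sigma=0$, this is a classical property of resolvents [4]. Clients keep no state, and each exchanges at most one vector in each direction per round.

### 4.4 Discussion

**FedCOME.** Theorem 1 applies to FedCOME and to any change of its server rule, memory or local solver. By Lemma 1, our instances satisfy the other assumptions of [25], with $\sigma_L=0$ and $\sigma_G=LB$. At $\sigma=LB/\sqrt T$, the scaling in $T$ used in their corollary, Theorem 1(b) shows that the drift assumption does not improve the optimal convex rate.

**Several local steps.** For $k=1$, the drift also vanishes for $K$-step updates with step size $\eta\le1/L$. Up to a common sign, such an update is $(p_i(1)E_ir(x),\,p_i(M_i)z)$, where $p_i(\xi)=1-\prod_j(1-\eta t_{ij}\xi)$ and $0<t_{ij}\le L/2$. On $[0,4/3]$ this polynomial is concave and increasing, and it vanishes at $0$. So $p_i(M_i)$ has condition number at most $2$, and the proof of Lemma 1 applies after rescaling.

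**Non-convex risks.** The theorem of [25] allows non-convex risks, but there the assumption does not exclude the standard hard instance. The function of Carmon et al. [6] is a sum of terms that are nonincreasing in every coordinate. When these terms are divided among the clients, as in [18], all gradients lie in one orthant and the drift is zero. The convex case is the one that needs a new construction.

**Limitations.** Our instances have dimension exponential in $N$, and the dimension also depends on $K$. Theorem 2 needs the drift bound away from any particular trajectory, and its algorithm need not decrease every client's risk in every round. We have not closed the gap between $\sqrt{N\ell}$ and $\ell\sqrt N$.

## 5 Conclusion

In this paper, we determined the round complexity of high-dimensional smooth convex FL with exact gradients and globally bounded QP drift, up to the square root of a logarithm. For large $N$, consensus among gradients saves communication only after order $\sqrt N$ rounds, and only when the drift is well below $LB/(N+T)$. Clients that never conflict still have to resolve their overlap, which is at least as hard as approximating AND by a polynomial.

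## Appendix A. Pseudocodes

**Algorithm 1: $\mathrm{AGD}(f,\lambda,n,x_0)$**

1. Set $z_0=x_0$.
2. For $s=1,\dots,n$, using one round each, set
$$p_s=\tfrac{s-1}{s+1}x_{s-1}+\tfrac2{s+1}z_{s-1},\qquad x_s=p_s-\lambda\nabla f(p_s),\qquad z_s=z_{s-1}-\tfrac{\lambda s}2\nabla f(p_s).$$
3. Return $x_n$.

**Algorithm 2.** The inputs are $\epsilon$, an integer $m\ge1$, and an ending, either *gradient* or *sweep*.

1. Set $\theta=0$ and, for $j\ge0$,
$$n_0=\big\lceil\sqrt{N+N\nu+\nu^2}\,\big\rceil,\qquad n_{j+1}=\big\lceil4\sqrt{N(1+2^{-j}\nu)}\,\big\rceil,\qquad\lambda_j=\frac{4^{-j}B^2}{n_0^2\epsilon}.$$
2. For $j=0,\dots,m$, set $\theta\leftarrow\mathrm{AGD}(f_j,\lambda_j,n_j,\theta)$. Here $f_j=\Phi_{\lambda_j}$, except that $f_m=F$ under the gradient ending.
3. Under the sweep ending, for $i=1,\dots,N$, set $\theta\leftarrow\operatorname{prox}_{\lambda_mF_i}(\theta)$.
4. Return $\theta$.

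## Appendix B. Lower Bound Analysis

**Lemma 3 (Dual polynomial).** *For each $J\ge1$ there is a polynomial $h^{[J]}$ with constant term $1$, degree at most $\max\{J^2,2\}$ and $\mu_1\le C_0$, that is divisible by $(1-\xi)^{J+1}$.*

*Proof.* For $J=1$, take $(1-\xi)^2$. For $J\ge2$, use the nodes $\mathcal N=\{1,4,\dots,J^2\}\cup\{2,3\}$. Set $h_0=1$ and
$$h_s=-\prod_{s'\in\mathcal N\setminus\{s\}}\frac{s'}{s'-s}\qquad(s\in\mathcal N),$$
with all other coefficients zero. Lagrange interpolation at $0$ gives $\sum_sh_sf(s)=0$ for every polynomial $f$ of degree at most $J+1$. Taking falling factorials for $f$ proves the divisibility. Direct calculation gives
$$|h_{j^2}|=\frac{2(J!)^2}{(J-j)!\,(J+j)!}\cdot\frac6{|j^2-2|\,|j^2-3|}\le\frac{12}{|j^2-2|\,|j^2-3|}.$$
So $\sum_jj^2|h_{j^2}|$ is bounded uniformly in $J$. The choices $f(s)=s-3$ and $f(s)=s-2$ then bound $|h_2|$ and $|h_3|$. ∎

**Lemma 4 (Arbitrary algorithms).** *Let $T\le kJ$, and fix a $T$-round algorithm whose oracles return $(q_i,\nabla q_i)$. Its output $O\hat\theta=(\hat x,\hat z)$ satisfies $\operatorname{dist}(\hat x,V_T)\le\delta\|\hat z\|$, where $\delta\to0$ in probability as $n\to\infty$.*

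For a good draw, these oracles determine $(F_i,\nabla F_i)$, so the lemma covers the algorithms of Section 3.

*Proof.* All parameters except $n$ and $d$ are fixed, and $o(1)$ and $O(1)$ are meant in probability. Let $P$ and $P^\perp$ project onto $V$ and $\mathbb R^n$, and let $\bar H_i=H_i\oplus M_i$.

*Step 1: Extra information.* At the start of round $t$, reveal to client $i$ the restriction of $O^\top$ to $V_{t,i}$. At the end of the round, reveal to everyone its restriction to $V_t$.

By (5), client $i$ knows $O^\top H_ix^\star$. A call at $\theta$ can therefore be simulated from the product $O^\top\bar H_iO\theta$. By (5) again, the client already knows this product on $O^\top V_{t,i}$. It also knows it on its own earlier queries. By linearity, we may assume that each query is a unit vector orthogonal to all of these.

We describe queries and answers by their images under $O$. A query of client $i$ is then a unit vector $y\perp V_{t,i}+Y$, where $Y$ is the span of its earlier queries in all rounds. The answer is $\bar H_iy$.

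*Step 2: Views.* A *view* in round $t$ consists of the seed, all information from earlier rounds, and one of the following.

- *Local view:* the restriction of $O^\top$ to $V'=V_{t,i}$, and an initial segment of client $i$'s queries and answers in this round.
- *Global view:* the restriction of $O^\top$ to $V'=V_t$, and an initial segment of all queries and answers in this round, listed client by client.

In both cases, each query is determined by the view before it. Let $X$ be the span of $V'$ and all queries and answers in the view. Its dimension is bounded independently of $n$. We need two facts.

**(F1)** If $a\perp X$ is a unit vector and $O^\top a$ is determined by the view, then $\|Pa\|=o(1)$.

To see this, condition on the seed and all $W_j$. The view then arises from adaptive evaluations of $O$ and $O^\top$. Conditionally on these evaluations, $O$ is a uniform isometry from $(O^\top X)^\perp$ to $X^\perp$, by induction and the invariance of Haar measure. So $a$ is uniform on the unit sphere of $X^\perp$, and the conditional mean of $\|Pa\|^2$ is at most $\dim V/(d-\dim X)$.

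**(F2)** If the view ends with a query $y$ of client $i$, and $s=\operatorname{dist}(y,Y+V)$, then $\operatorname{dist}(\bar H_iy,X+V)\ge s/8-o(1)$.

To see this, condition on the seed, $O$, the $W_j$ with $j\ne i$, and the view. The matrix $W_i$ has been observed only through adaptive products with vectors spanning $P^\perp Y$. Its compression to the orthogonal complement of $P^\perp Y$ is therefore still GOE, with the same entry variances. This standard fact [21] follows by induction from orthogonal invariance and independence of the entries.

The component of $P^\perp y$ in that complement has norm $s$. Hence the projection of $\bar H_iy$ onto $(X+V)^\perp$ is a known vector plus $s/8$ times a Gaussian vector with covariance $I/n$. That space has dimension $n-O(1)$, and a shift stochastically increases the norm of such a vector. This proves (F2).

*Step 3: Leakage.* For a subspace $X\supseteq V'$, define its *leak* as the least $\delta\in[0,\infty]$ such that
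$$\operatorname{dist}(Pw,V')\le\delta\|P^\perp w\|\qquad\text{for all }w\in X.$$
Enlarging $V'$ within $V$ and adding it to $X$ does not increase the leak. If $X$ has leak $\delta\le1$, then:

**(G1)** If $\gamma=\operatorname{dist}(a,X+V)>0$, the leak of $X+\mathbb Ra$ is at most $\delta+\big(\operatorname{dist}(Pa,V')+\delta\|a\|\big)/\gamma$.

**(G2)** If $a\perp X$ is a unit vector, then $\operatorname{dist}(a,X+V)\ge1-\delta-\|Pa\|$.

For (G1), let $u=w+\beta a$ with $w\in X$. Then $\|P^\perp u\|\ge\gamma|\beta|$ and
$$\operatorname{dist}(Pu,V')\le\delta\big(\|P^\perp u\|+|\beta|\,\|a\|\big)+|\beta|\operatorname{dist}(Pa,V').$$
For (G2), the distance equals $\|P^\perp(a-w)\|$ for some $w\in X$, which we may take orthogonal to $V'$. Then $\|Pw\|\le\delta\|w\|\le\delta\|a-w\|$. So the distance is at least $(1-\delta)\|a-w\|-\|Pa\|$, and $\|a-w\|\ge1$.

*Step 4: Induction.* We show that every view has leak $o(1)$, treating the local views of each round before its global views. The initial space $\{0\}$ has leak $0$. Passing from the last global view of one round to an initial view of the next only enlarges $V'$.

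Suppose a query is appended to a view of either kind. If it lies in $X$, nothing changes. Otherwise, let $a$ be its normalized component orthogonal to $X$. Then (F1), (G2) and (G1) show that the leak stays $o(1)$.

Suppose the answer to $y$ is appended to a local view. Since $y\in X$ and $y\perp V_{t,i}$, we have $\|Py\|=o(1)$. Applying (G2) to the subspace $V_{t,i}+Y$ of $X$ gives $s=1-o(1)$. Therefore, using (F2),
$$\|P\bar H_iy\|=\|H_iPy\|=o(1),\qquad\|\bar H_iy\|=O(1),\qquad\operatorname{dist}(\bar H_iy,X+V)\ge\tfrac18-o(1).$$
By (G1), the leak stays $o(1)$.

The local views have now established $\|Py\|=o(1)$ and $s=1-o(1)$ for every query of the round. So the same three estimates hold when an answer is appended to a global view.

The number of steps does not depend on $n$. Finally, append the output to the last global view as one more query. Then $O\hat\theta$ lies in a space with leak $o(1)$ relative to $V_T$, which is the claim. ∎

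## Appendix C. Convergence Analysis

Assumptions 1–3 hold throughout. We first take the proximal steps to be exact.

### C.1 Lemmas

**Lemma 5 (Comparison of envelopes).** *For all $\lambda,\tau>0$ and all $x$,*
$$\Phi_\lambda(x)\ge F^\star-\tfrac\lambda2\sigma^2,\qquad F^{N(1+\sigma/\tau)\lambda}(x)\le\Phi_\lambda(x)+\tfrac\lambda2(N\sigma\tau+\sigma^2).$$

*Proof.* Fix a point $y$, and write $g_i=\nabla F_i(y)$ and $\gamma=\|\nabla F(y)\|$. Since $\tilde g_i\perp\tilde g_i-g_i$ and $\tilde g_i\cdot g_j\ge0$,
$$\|g_i\|^2\le\tilde g_i\cdot g_i+\sigma^2\le N\tilde g_i\cdot\nabla F(y)+\sigma^2.$$
Averaging over $i$ gives
$$\frac1N\sum_i\|g_i\|^2\le N\gamma^2+N\sigma\gamma+\sigma^2.\tag{7}$$
Bounding each $F_i$ below by its tangent plane at $y$, we obtain
$$\Phi_\lambda(x)\ge F(y)+\nabla F(y)\cdot(x-y)-\tfrac\lambda2\big(N\gamma^2+N\sigma\gamma+\sigma^2\big).$$
Taking $y=\theta^\star$ proves the first claim.

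For the second, let $\Lambda=N(1+\sigma/\tau)\lambda$ and $y=\operatorname{prox}_{\Lambda F}(x)$. Then $x-y=\Lambda\nabla F(y)$ and $F^\Lambda(x)=F(y)+\Lambda\gamma^2/2$. Substitute these and use $\gamma\le\gamma^2/\tau+\tau$. ∎

The next lemma is the standard guarantee for acceleration, stated for an arbitrary comparison point.

**Lemma 6.** *If $f\le F$ is convex and $1/\lambda$-smooth, Algorithm 1 returns $x_n$ with $f(x_n)\le F^{\lambda n^2/4}(x_0)$.*

*Proof.* Let $a_s=\lambda s/2$, $\Lambda_s=\lambda s(s+1)/4$ and $g=\nabla f(p_s)$. For any $y$, smoothness and convexity give
$$\Lambda_sf(x_s)\le\Lambda_{s-1}f(x_{s-1})+a_sf(y)+a_sg\cdot(z_{s-1}-y)-\tfrac{\lambda\Lambda_s}2\|g\|^2.$$
Since $a_s^2\le\lambda\Lambda_s$, the quantity $\Lambda_s(f(x_s)-f(y))+\frac12\|z_s-y\|^2$ is nonincreasing. So $f(x_n)\le F(y)+2\|x_0-y\|^2/(\lambda n^2)$. Minimize over $y$. ∎

**Lemma 7 (One sweep).** *Let $\Pi_i=\operatorname{prox}_{\lambda F_i}$ and $x_m=\Pi_mx_{m-1}$ for $m=1,\dots,N$. Then*
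$$F(x_N)-F^\star\le2\big(\Phi_\lambda(x_0)-F^\star\big)+10N^3\lambda\sigma^2.$$

*Proof.* For every $u$ we have $u-\Pi_mu=\lambda\nabla F_m(\Pi_mu)$. Convexity and (1), applied at $\Pi_mu$, give
$$F_i(\Pi_mu)\le F_i(u)+\sigma\|u-\Pi_mu\|.\tag{8}$$
Let $D(x)=\max_i\|x-\Pi_ix\|$. Using the points $\Pi_ix$ in the definition of $\Phi_{2\lambda}$ gives $\Phi_{2\lambda}(x)\le\Phi_\lambda(x)-D(x)^2/(4N\lambda)$. Define
$$e_m=\frac1N\Big(\sum_{i\le m}F_i(x_m)+\sum_{i>m}F_i^\lambda(x_m)\Big)-F^\star+\lambda\sigma^2.$$
Since $F_i\ge F_i^\lambda$, the first claim of Lemma 5 yields $D(x_m)^2\le4N\lambda e_m$.

Consider step $m$, and write $x=x_{m-1}$.

- The term $i=m$ does not increase, because $F_m(\Pi_mx)\le F_m^\lambda(x)$.
- Each term $i<m$ increases by at most $\sigma D(x)$, by (8).
- For $i>m$, let $u=\Pi_ix$. Both $\Pi_m$ and $I-\Pi_m$ are nonexpansive. So $\|u-\Pi_mu\|\le2D(x)$ and, by (8),
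$$F_i^\lambda(\Pi_mx)\le F_i(\Pi_mu)+\frac{\|u-x\|^2}{2\lambda}\le F_i^\lambda(x)+2\sigma D(x).$$

Thus $e_m\le e_{m-1}+4\sigma\sqrt{N\lambda e_{m-1}}$, which implies $\sqrt{e_m}\le\sqrt{e_{m-1}}+2\sigma\sqrt{N\lambda}$. Hence $e_N\le2e_0+8N^3\lambda\sigma^2$, and the claim follows. ∎

### C.2 Proof of Theorem 2

Lemma 6 with $f=F$ and $\lambda=1/L$ gives $T^\star(\epsilon)\le\lceil\sqrt{2\kappa}\rceil$.

Let $\theta_j$ be the result of stage $j$ of Algorithm 2. By Lemma 6, $f_0(\theta_0)\le F^\star+2\epsilon$. Apply Lemma 6 to stage $j+1$, and then Lemma 5 with $\lambda=\lambda_j$ and $\tau=2^j\epsilon/B$. Since $\lambda_{j+1}n_{j+1}^2/4\ge N(1+2^{-j}\nu)\lambda_j$, we get
$$f_{j+1}(\theta_{j+1})\le f_j(\theta_j)+\frac\epsilon2\cdot\frac{4^{-j}(2^jN\nu+\nu^2)}{n_0^2}\le f_j(\theta_j)+2^{-j-1}\epsilon,$$
provided that $f_{j+1}$ is $1/\lambda_{j+1}$-smooth. Therefore $f_m(\theta_m)\le F^\star+3\epsilon$, and the number of rounds used is
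$$\sum_{j\le m}n_j=O\big(m\sqrt N+\sqrt{N\nu}+\nu\big).$$

*Gradient ending.* Take the least $m\ge1$ with $\lambda_m\le1/L$, so that $f_m=F$ is smooth enough. Since $L\lambda_0\le\kappa/N$, we have $m=O(\ell)$. The error is at most $3\epsilon$.

*Sweep ending.* Take $m=\lceil\log_4N^3\rceil$. Then $N^3\lambda_m\sigma^2\le\lambda_0\sigma^2\le\epsilon$, so Lemma 7 bounds the error by $16\epsilon$. The total number of rounds is $O(N+\sqrt{N\nu}+\nu)$.

Replacing $\epsilon$ by $\epsilon/16$ and taking the cheapest of the three methods gives the stated bound. If $\sigma=0$, a single sweep from $0$ has error at most $B^2/\lambda$ by Lemma 7, and $\lambda$ can be arbitrarily large.

*Finite local computation.* Replace each proximal step at $x$ by $K$ gradient steps on its strongly convex subproblem, started at $x$ with step size $1/(L+1/\lambda)$. The result is within
$$\Big(\frac{\lambda L}{1+\lambda L}\Big)^K\lambda\|\nabla F_i(x)\|$$
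of the exact point. By (7) at $\theta^\star$, we have $\|\nabla F_i(x)\|\le\sqrt N\sigma+L\|x-\theta^\star\|$.

Each method consists of a fixed finite number of linear combinations, gradient evaluations and nonexpansive proximal maps. By induction over the rounds, its iterates stay bounded and converge to the exact iterates as $K\to\infty$. Both statements hold uniformly over all dimensions and all risks satisfying Assumptions 1–3. Since $\|\nabla F(\theta)\|\le L\|\theta-\theta^\star\|$, the excess risk also converges uniformly. As $\mathcal E(T)$ is an infimum over all finite $K$, the theorem follows. ∎
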